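\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,microtype}
\usepackage[hidelinks]{hyperref}
\setlist{topsep=4pt,itemsep=2pt,parsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\df}{\operatorname{def}}
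\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Beating Three Quarters for Edge Coverage under Graphic Matroids\\ and a Sharp Gap for the Moment Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\vspace{-2em}
\begin{abstract}
Choosing a matroid-independent set of vertices that covers the most edge weight has a classical $3/4$ approximation. Rezazadeh showed that a semidefinite moment lift does not improve this ratio, using a truncation of a graphic matroid. We ask whether, for matroids that come from graphs, the obstruction belongs to the problem or only to the lift. It belongs only to the lift. We give a randomized polynomial-time $(3/4+2^{-42})$-approximation for every matroid with the half-plane property, and hence for all graphic, cographic, and regular matroids. Smaller constant improvements hold for truncations of regular matroids and for integer matrices with bounded column norms. The algorithm moves a marginal vector along the covariance of a regularized distribution on bases. Its analysis rests on a sharp strengthening of Hadamard's inequality for strongly Rayleigh distributions. In the other direction, we construct graphic matroids, with no truncation, on which the ratio of the lift stays arbitrarily close to $3/4$ after adding every pair-exclusion inequality and $\Omega(\log n)$ levels of the Lasserre hierarchy. We have not optimized the constant, and the algorithm does not cover arbitrary matroids.
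\end{abstract}

\section{Introduction and scope}
Let a matroid be given on the vertices of an edge-weighted graph. Write $f(S)$ for the weight of the edges meeting $S$, and $\OPT$ for the largest value of $f$ on an independent set. Linear programming and pipage rounding find an independent set of value at least $\frac34\OPT$~\cite{AS04,CCPV11,HS23}.

Rezazadeh~\cite{Rez26a} studied a semidefinite lift of the base polytope for this problem. A lifted point of covariance rank $d$ rounds with factor $3/4+1/(4d)$, and an explicit family shows that this factor is exact. The matroid in that family is very simple: it is a truncation of the graphic matroid of $K_{2,k}$. Moreover, a single pair-exclusion inequality closes its gap.

These facts suggest our question. \emph{For matroids that come from graphs, is $3/4$ a limit of the problem, or only of the lift?} It is not clear in advance that it is even a limit of the lift. The truncation might be essential, or pair exclusion might repair every such example.

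The main step is to use a different covariance matrix. The lift records the covariance of a fictitious optimal solution, and can move only along one column of it at a time. We use the covariance $\Sigma$ of an actual distribution on bases, with mean $x$ and with a real stable generating polynomial. Then $x+\Sigma\theta$ is feasible for every $\theta$ in a unit box. Unless $x$ already beats $3/4$, we show that the indicator of a near-optimal basis is a profitable choice of $\theta$. A semidefinite program over the box, with no matroid constraints at all, finds a comparable choice.

\subsection{The constant improvement and the limit of the lift}
For every matroid with the half-plane property, given by an independence oracle, Theorem~\ref{thm:main} finds in randomized polynomial time a basis with
\begin{equation}\label{eq:intro-main}
 f(S)\ge\left(\frac34+2^{-42}\right)\OPT.
\end{equation}
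The coverage graph and its weights are arbitrary. The class contains all regular matroids, so it includes spanning-tree constraints. More generally, the gain is $2^{-42}\kappa^{-162}$, where the \emph{height} $\kappa$ bounds the coefficients of suitable stable polynomials. Truncations of regular matroids, including the family of~\cite{Rez26a}, have height at most two.

No fixed level of the moment hierarchy gives such a guarantee. Let $U_k^\star$ be the value of the level-$k$ Lasserre relaxation of the full base polytope, strengthened by all pair-exclusion inequalities. For each fixed $\delta>0$, Theorem~\ref{thm:gap} gives graphic instances on $n$ elements with
\begin{equation}\label{eq:intro-gap}
 \OPT\le\left(\frac34+\delta\right)U_k^\star,\qquad k=\Omega_\delta(\log n).
\end{equation}
In particular, the pair-exclusion strengthening has worst-case ratio exactly $3/4$. This ratio was left undetermined in~\cite{Rez26a}.

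\subsection{Relation to established methods}
For a cardinality constraint, Feige and Langberg~\cite{FL01} improved $3/4$ by a constant. The ratio $0.929$ is now known there, with matching Unique Games hardness~\cite{RT12,Man19,AS19}. The underlying correlation rounding has been extended to Max-Cut with a constant number of cardinality constraints~\cite{MPV25}. For other matroids, approximation schemes are known when the rank is a parameter~\cite{HS23,Sel23}. Rezazadeh~\cite{Rez26b} improves on $3/4$ when few eigenvalues of the objective lie below a threshold. To our knowledge, no polynomial-time ratio bounded away from $3/4$ was known for graphic matroids.

Several of our tools are established. The half-plane property is from Choe, Oxley, Sokal, and Wagner~\cite{COSW04}, and strongly Rayleigh distributions are from Borcea, Br\"and\'en, and Liggett~\cite{BBL09}. Maximum-entropy spanning trees, and the representation of their edge counts as Bernoulli sums, are central to work on the traveling salesman problem~\cite{OSS11,KKO21}. Steps along covariance directions also occur in a recent preprint on determinant maximization~\cite{IR26}. The rounding of our box program is that of Charikar and Wirth~\cite{CW04}.

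Theorem~\ref{thm:response} strengthens, for strongly Rayleigh distributions, the Hadamard-type bound $\mu(B)\le\prod_{v\in B}x_v$; see~\cite{AD20} for that bound in a wider class. The way we use it is analogous to L\"uck's argument~\cite{Luck94} that a lower bound on a determinant limits the spectral mass near zero. Our gap family retains the four-cycles and the independent signs of~\cite{Rez26a}. Sherali--Adams gaps for the related matroid matching problem appear in~\cite{LSV13}.

Section~\ref{sec:definitions} gives the definitions. Section~\ref{sec:moving} proves the two facts about covariance, and Section~\ref{sec:main} derives the approximation theorem. Sections~\ref{sec:gap} and~\ref{sec:cuts} concern the lift. Section~\ref{sec:implementation} accounts for running time and numerical error.

\section{Definitions and the lifted problem}\label{sec:definitions}
We recall the problem and its relaxations, and then define the class of matroids handled by the algorithm. Logarithms are natural unless a base is shown.

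\subsection{Matroids and coverage}
Let $M$ be a matroid on an $n$-element set $V$, with rank function $\rho$, rank $r$, and family of bases $\cB$. For a vector $z$, write $z(A)=\sum_{v\in A}z_v$. The base polytope, which is the convex hull of the basis indicators, is
\[
 B(M)=\{z: z(V)=r,\ z(A)\le\rho(A)\text{ for all }A\subseteq V\}.
\]
Likewise, the nonnegative vectors satisfying the rank inequalities form the convex hull of the independent-set indicators~\cite{Edm71}.

The coverage graph $G=(V,H)$ has no loops and has positive rational weights $w_{uv}$. Its total weight is $W$, and $\deg(v)=\sum_u w_{uv}$. The multilinear extension of $f$ is
\[
 F(z)=\sum_{uv\in H}w_{uv}(z_u+z_v-z_uz_v).
\]
On the unit cube, $|F(z)-F(z')|\le2W\|z-z'\|_\infty$. By the following standard result, it suffices to find a good fractional point.

\begin{lemma}[Exchange rounding; {\cite{CCPV11}, \cite[Lemma 3.1]{Rez26a}}]\label{lem:round}
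From a rational $z\in B(M)$ and an independence oracle, one can compute in polynomial time a basis $B$ with $f(B)\ge F(z)$.
\end{lemma}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.2\linewidth}p{0.72\linewidth}@{}}
\toprule
Symbol & Definition\\
\midrule
$\kappa$ & Height of the stable system, Definition~\ref{def:height}\\
$\mu$, $x$, $\Sigma$ & A stable distribution on bases, its mean, and its covariance\\
$q_v$, $y_v$, $\Lambda$ & Quantities in the response inequality, \eqref{eq:qy} and \eqref{eq:Lambda}\\
$K$, $\eta$, $\zeta$, $\eps$ & Constants fixed in \eqref{eq:constants}\\
$\Phi$, $g$ & A concave lower bound on $F$ and its gradient, \eqref{eq:Phi}\\
$V_j$, $N_j$, $\tau_j$ & Ground set, matroid, and weight scale of layer $j$, \eqref{eq:layers}\\
$Q$ & Gain from a covariance move, \eqref{eq:Q}\\
\bottomrule
\end{tabular}
\caption{Notation for the approximation theorem.}
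\end{table}

\subsection{The matrix lift and its hierarchy}
The lift $\cR(M)$ of~\cite{Rez26a} consists of the pairs $(x,Y)$ such that $x\in B(M)$, the matrix $Y-xx^\top$ is positive semidefinite, and
\[
 Y_{vv}=x_v,\qquad Y_{\cdot v}\in x_vB(M),\qquad x-Y_{\cdot v}\in(1-x_v)B(M)\qquad(v\in V).
\]
Its objective is $U(x,Y)=\sum_{uv\in H}w_{uv}(x_u+x_v-Y_{uv})$. Every feasible point satisfies $\OPT\ge\frac34U(x,Y)$~\cite[Theorem 4.1]{Rez26a}.

For $k\ge1$, a solution at level $k$ of the Lasserre hierarchy~\cite{Las01} is a linear functional $\pE$ on polynomials of degree at most $2k+1$ in variables satisfying $X_v^2=X_v$. It must satisfy $\pE[1]=1$ and
\begin{equation}\label{eq:sos}
 \pE[\phi^2]\ge0,\qquad \pE[\phi^2X]\in\pE[\phi^2]\,B(M)\qquad(\deg\phi\le k).
\end{equation}
Thus every rank inequality is localized. Taking $\phi$ affine shows that $x=\pE[X]$ and $Y=\pE[XX^\top]$ form a point of $\cR(M)$.

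Suppose $P_1,\ldots,P_t$ are distinct two-element sets, any two of which have dependent union. The associated \emph{pair-exclusion inequality} is $\sum_iY_{P_i}\le1$. We write $U_k^\star$ for the largest objective value of a level-$k$ solution that satisfies all such inequalities.

\subsection{Stable polynomials and height}
A real polynomial is \emph{stable} if it is nonzero whenever every variable has positive imaginary part. We use the following facts~\cite{COSW04,BBL09}.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item Products, partial derivatives, positive rescalings of variables, identifications of variables, and substitutions of real constants take stable polynomials to stable polynomials or to zero.
\item If $p$ is stable, then $\Imag(\partial_vp/p)\le0$ whenever every variable has positive imaginary part.
\item If a random set $T$ has stable generating polynomial $\E\prod_{v\in T}z_v$, then so does its complement. Also, the events $u\in T$ and $v\in T$ have nonpositive covariance for $u\ne v$.
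\end{enumerate}
We call a distribution as in (S3) stable; such distributions are also called strongly Rayleigh. A matroid has the \emph{half-plane property} if the uniform distribution on its bases is stable. The next definition permits moderately unequal weights.

\begin{definition}[Height]\label{def:height}
Let $\kappa\ge1$ be an integer. A \emph{stable system of height $\kappa$} for $M$ assigns to every $A\subseteq V$ a stable polynomial
\[
 p_A(z)=\sum_{B\text{ a basis of }M|A}a_A(B)\prod_{v\in B}z_v,\qquad 1\le a_A(B)\le\kappa^{|A|}.
\]
We require each coefficient to be rational and computable from $A$ and $B$ in polynomial time.
\end{definition}

The classes named in the introduction all have bounded height.

\begin{proposition}[Examples]\label{prop:examples}
The following matroids have stable systems of the indicated heights.
\begin{enumerate}[label=(\roman*)]
\item Matroids with the half-plane property: height $1$. These include all regular, uniform, and partition matroids.
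\item Truncations of a regular matroid given by a totally unimodular matrix: height $2$.
\item The rational column matroid of an integer matrix whose columns have squared Euclidean norm at most $\kappa$: height $\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
The half-plane property holds for regular and uniform matroids, and it is preserved by minors and direct sums~\cite{COSW04}. Take every coefficient to be one. This proves (i).

For (ii), consider truncation to rank $k$, and let $p_A$ be the polynomial from (i). Keep it if $\rho(A)\le k$. Otherwise take the coefficient of $t^{\rho(A)-k}$ in the stable polynomial $p_A(z+t\one)$. This coefficient is stable by (S1). It weights each independent $k$-set $I$ by the number of bases of $(M|A)/I$. That number lies between $1$ and $2^{|A|}$, and the Cauchy--Binet formula expresses it as a determinant.

For (iii), let $R$ be the matrix and put $a_A(B)=\det(R_B^\top R_B)$. This positive integer is at most $\kappa^{|B|}$ by Hadamard's inequality. By Cauchy--Binet, $p_A$ is the determinant of $\sum_{v\in A}z_vR_vR_v^\top$ on the span of the columns in $A$. When all $\Imag z_v>0$, this operator has positive definite imaginary part and is invertible.
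\end{proof}

A stable system also supplies polynomials for minors. Let $A'\subseteq A$, and fix a basis $I$ of $M|A'$. Differentiating $p_A$ in the variables of $I$ gives a stable polynomial whose support is the family of bases of $(M|A)/A'$. Its coefficients lie in $[1,\kappa^{|A|}]$. We call it a \emph{minor polynomial}.

\section{Moving a feasible marginal vector}\label{sec:moving}
In this section, $\mu$ is a stable distribution whose support is the family of bases of $M$. Let $T$ have law $\mu$, and let $x$ and $\Sigma$ be the mean and covariance of $\one_T$. We show that $\Sigma$ supplies many feasible directions, and that it responds strongly to every basis that is not too unlikely.

For $u\ne v$, put $c_{uv}=-\Sigma_{uv}$, which is nonnegative by (S3). Since $|T|$ is constant, $\Sigma\one=0$. Therefore
\begin{equation}\label{eq:laplacian}
 (\Sigma\theta)_v=\sum_{u\ne v}c_{uv}(\theta_v-\theta_u),\qquad
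 \sum_{u\ne v}c_{uv}=x_v(1-x_v)\le\frac14.
\end{equation}
In particular, each row of $\Sigma$ has absolute sum at most $1/2$.

The slack of every rank inequality dominates a variance. This makes the image of a whole box feasible.

\begin{lemma}[Feasible covariance moves]\label{lem:feasible}
If $\theta\in[-\frac12,\frac12]^V$, then $x+\Sigma\theta\in B(M)$.
\end{lemma}
\begin{proof}
Fix $A\subseteq V$. By (S1), the polynomial $\E t^{|T\cap A|}$ has only real zeros. It has nonnegative coefficients and degree at most $\rho(A)$. Hence $|T\cap A|$ is distributed as a sum of at most $\rho(A)$ independent Bernoulli variables, say with means $\pi_i$. By \eqref{eq:laplacian},
\[
 (\Sigma\theta)(A)\le\sum_{v\in A,\,u\notin A}c_{uv}=\Var|T\cap A|
 =\sum_i\pi_i(1-\pi_i)\le\sum_i(1-\pi_i)\le\rho(A)-x(A).
\]
Finally, $(\Sigma\theta)(V)=0$.
\end{proof}

Now fix a basis $B$ with indicator $b$, and define
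\begin{equation}\label{eq:qy}
 q_v=\Pr[v\in T\triangle B]=|x_v-b_v|,\qquad y_v=\sum_{u\ne v}c_{uv}|b_u-b_v|.
\end{equation}
Equation~\eqref{eq:laplacian} gives
\begin{equation}\label{eq:signs}
 (\Sigma b)_v=\begin{cases}y_v,&v\in B,\\-y_v,&v\notin B,\end{cases}
 \qquad 0\le y_v\le q_v(1-q_v).
\end{equation}
Thus the direction $\Sigma b$ moves every coordinate toward $B$. We need a lower bound on most of the responses $y_v$; a bound on their sum would not suffice. For $q,y\ge0$, put
\begin{equation}\label{eq:Lambda}
 \Lambda(q,y)=\int_0^1\frac{q^2\,dt}{tq+(1-t)y}\in[0,\infty],\qquad\Lambda(0,y)=0.
\end{equation}
When $0<y<q$, integration gives
\begin{equation}\label{eq:Lambdalower}
 \Lambda(q,y)=\frac{q^2}{q-y}\log\frac qy\ge q\log\frac qy.
\end{equation}

\begin{theorem}[Response inequality]\label{thm:response}
For every basis $B$,
\begin{equation}\label{eq:response}
 \sum_{v\in B}\Lambda(q_v,y_v)\le\log\frac1{\mu(B)},\qquad
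 \sum_{v\notin B}\Lambda(q_v,y_v)\le\log\frac1{\mu(B)}.
\end{equation}
In particular, $y_v>0$ whenever $q_v>0$.
\end{theorem}
\begin{proof}
Complementing both $T$ and $B$ preserves stability, constant cardinality, $q_v$, $y_v$, and $\mu(B)$. It therefore suffices to prove the second inequality. Define
\[
 Z(t)=\E\,t^{|T\setminus B|},\qquad
 R_v(t)=\frac{\E\bigl[\one[v\in T]\,t^{|T\setminus B|-1}\bigr]}{Z(t)}\quad(v\notin B).
\]
Then $Z(0)=\mu(B)$, $Z(1)=1$, and $\sum_{v\notin B}R_v=Z'/Z$. Consequently,
\begin{equation}\label{eq:integral}
 \log\frac1{\mu(B)}=\sum_{v\notin B}\int_0^1R_v(t)\,dt.
\end{equation}

If $q_v=0$, then $R_v=0$. Fix $v\notin B$ with $q_v>0$. Let $p$ be the generating polynomial of $\mu$ with the variables of $B$ set to one. Then $Z=p(t,\ldots,t)$ and $R_v=(\partial_vp/p)(t,\ldots,t)$. By (S1), all zeros of $Z$ are real. They are negative, because $Z>0$ on $[0,\infty)$. By (S2), $\Imag R_v\le0$ on the upper half-plane.

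Near a pole $-\alpha$ of order $j$, the function $R_v$ is asymptotic to $c(t+\alpha)^{-j}$ with $c$ real and nonzero. The sign condition forces $j=1$ and $c>0$. Also, the numerator of $R_v$ has smaller degree than $Z$. Hence
\[
 R_v(t)=\sum_i\frac{c_i}{t+\alpha_i},\qquad c_i>0,\quad\alpha_i>0.
\]
For $t\in[0,1]$, Cauchy--Schwarz gives
\[
 R_v(1)^2\le R_v(t)\sum_i\frac{c_i(t+\alpha_i)}{(1+\alpha_i)^2}
 =R_v(t)\bigl(R_v(1)+(1-t)R_v'(1)\bigr).
\]
The definition of $R_v$ shows that $R_v(1)=q_v$ and
\[
 R_v'(1)=\Cov\bigl(\one[v\in T],|T\setminus B|\bigr)-q_v=y_v-q_v.
\]
Thus $R_v(t)\ge q_v^2/(tq_v+(1-t)y_v)$. Substitute this bound into \eqref{eq:integral}.
\end{proof}

\begin{remark}[Comparison with Hadamard's inequality]
The function $\Lambda$ is nonincreasing in $y$, and $\Lambda(q,q(1-q))=-\log(1-q)$. Replacing each $y_v$ by its upper bound in \eqref{eq:signs} therefore recovers $\mu(B)\le\prod_{v\in B}x_v$. The same formula shows that both inequalities in \eqref{eq:response} are equalities when $T$ chooses independently one element from each of several disjoint pairs, with any positive probabilities.
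\end{remark}

\section{The approximation theorem}\label{sec:main}
We first state the guarantee and the algorithm. The analysis then passes through an edge identity, a separation of weight scales, a regularized distribution, and a semidefinite step.

\begin{theorem}[A constant improvement at bounded height]\label{thm:main}
Let $M$ be given by an independence oracle and a stable system of height $\kappa$. For every weighted coverage graph, a randomized algorithm returns a basis $S$ such that, with probability at least $2/3$,
\[
 f(S)\ge\left(\frac34+2^{-42}\kappa^{-162}\right)\OPT.
\]
Its running time is polynomial in the input length and $\kappa$. For matroids with the half-plane property, $\kappa=1$ and only the independence oracle is needed.
\end{theorem}

Repeating the algorithm and keeping the best basis makes the failure probability exponentially small. We assume $\OPT>0$ and fix
\begin{equation}\label{eq:constants}
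 K=8\kappa^{18},\qquad\eta=K^{-9},\qquad\zeta=\frac\eta{16},\qquad\eps=2^{-11}\zeta=2^{-42}\kappa^{-162}.
\end{equation}

\subsection{The algorithm}
The starting point is a nearly stationary point of the usual concave lower bound on $F$. Define
\begin{equation}\label{eq:Phi}
 \Phi(x)=\sum_{uv\in H}w_{uv}\Bigl(x_u+x_v-\frac{(x_u+x_v)^2}4\Bigr),\qquad
 g_v(x)=\sum_{u:uv\in H}w_{uv}\Bigl(1-\frac{x_u+x_v}2\Bigr).
\end{equation}
Thus $g=\nabla\Phi$. Put $\gap(x)=\max_{B\in\cB}g(x)^\top(\one_B-x)$.

Call $v$ \emph{central} for $x$ if $0.45\le x_v\le0.55$. Given $x^0\in B(M)$, let $H'$ consist of the edges whose two endpoints are central for $x^0$, and let $V'$ be the set of those endpoints. The symbols $f'$, $F'$, $W'$, $\deg'$, and $g'$ refer to the graph $(V',H')$. Write $g^0=g(x^0)$. For $v\in V'$, we have $g^0_v\ge0.45\deg'(v)>0$.

Next we divide $V'$ into layers of comparable gradient. For a shift $\sigma>0$ and an integer $j$, set
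\begin{equation}\label{eq:layers}
\begin{gathered}
 t_j=\sigma(6/5)^j,\qquad\tau_j=t_j/0.45,\qquad A_j=\{v\in V':g^0_v>t_j\},\\
 V_j=A_{j-1}\setminus A_j,\qquad N_j=(M|A_{j-1})/A_j.
\end{gathered}
\end{equation}
Only the nonempty layers $V_j$ are used. Every independent set of $N=\bigoplus_jN_j$ is independent in $M$, as one sees by adding its layers in decreasing order of $j$. Let $p_j$ be a minor polynomial for $N_j$, with coefficients $a_j(B)$. Call $\sigma$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
 0<\sum_j\tau_j|V_j|\le3W'.
\end{equation}

For $\lambda\in[0,1]^{H'}$, put $\gamma_v=\sum_{u:uv\in H'}w_{uv}\lambda_{uv}$. Define a distribution on the bases of $N_j$ by
\begin{equation}\label{eq:gibbs}
 \mu_j(B)=\frac{a_j(B)}{Z_j}\exp\frac{\gamma(B)}{\eta\tau_j},
\end{equation}
where $Z_j$ is the normalizing constant. Each $\mu_j$ is stable by (S1), and so is their product. Let $x$ and $\Sigma$ be the mean and covariance of that product. Define the residual $\xi$ and its norm by
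\[
 \xi_{uv}=\lambda_{uv}-1+\frac{x_u+x_v}2,\qquad\|\xi\|^2=\frac1{W'}\sum_{uv\in H'}w_{uv}\xi_{uv}^2.
\]
When the residual vanishes, $\gamma=g'(x)$. Finally, set
\begin{equation}\label{eq:Q}
 Q(\theta)=-\sum_{uv\in H'}w_{uv}(\Sigma\theta)_u(\Sigma\theta)_v
 =\frac{F'(x+\Sigma\theta)+F'(x-\Sigma\theta)}2-F'(x).
\end{equation}

\medskip
\noindent\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1: regularization and one covariance move}
\begin{enumerate}[leftmargin=1.7em]
\item Find $x^0\in B(M)$ with $\gap(x^0)\le\eps\OPT$, and round it by Lemma~\ref{lem:round}.
\item For every admissible $\sigma$ among the positive coordinates of $g^0$:
\begin{enumerate}
\item Find $\lambda$ with $\|\xi\|\le\zeta/8$. This determines $x$, $\Sigma$, and $Q$.
\item Solve the semidefinite relaxation of maximizing $Q$ on $[-\frac12,\frac12]^{V'}$. Round it to a vector $\theta$ as in Lemma~\ref{lem:clip}.
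\item Round $x$, $x+\Sigma\theta$, and $x-\Sigma\theta$ to bases of $N$ using $F'$. Extend them to bases of $M$.
\end{enumerate}
\item Return the best basis found.
\end{enumerate}
\end{minipage}}
\medskip

The three points in Step 2(c) lie in $B(N)$ by Lemma~\ref{lem:feasible}. The construction is invariant under a common rescaling of the edge weights, so we may normalize them as convenient.

\subsection{An edge identity}
The excess over the $3/4$ baseline has an exact decomposition. We will apply it once to $G$ and once to $(V',H')$.

\begin{lemma}\label{lem:identity}
Let $x\in[0,1]^V$, let $b$ be the indicator of a set $B$, and put $\bar b_{uv}=(b_u+b_v)/2$. Then
\begin{equation}\label{eq:identity}
 F(x)-\frac34f(B)=\sum_{uv\in H}w_{uv}D_{uv}+g(x)^\top(x-b),
\end{equation}
where
\[
 D_{uv}=\frac12(x_u-\bar b_{uv})^2+\frac12(x_v-\bar b_{uv})^2+\frac14b_ub_v.
\]
\end{lemma}
\begin{proof}
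The coefficient of $w_{uv}$ on the right is
\[
 D_{uv}+\Bigl(1-\frac{x_u+x_v}2\Bigr)(x_u+x_v-2\bar b_{uv})
 =x_u+x_v-x_ux_v+\Bigl(\bar b_{uv}^2-2\bar b_{uv}+\frac14b_ub_v\Bigr).
\]
The last parenthesis is $0$ if $B$ misses the edge, and $-3/4$ otherwise.
\end{proof}

Say that $B$ \emph{cuts} an edge if it contains exactly one endpoint. We record three immediate bounds:
\begin{equation}\label{eq:Dbounds}
 D_{uv}\ge\begin{cases}
 1/4&\text{if $B$ contains both endpoints},\\
 1/800&\text{if $B$ cuts $uv$ and some endpoint is not central for $x$},\\
 1/10&\text{if $B$ misses $uv$ and some endpoint is central for $x$}.
 \end{cases}
\end{equation}

\subsection{Separating the weight scales}
The response inequality treats all elements equally, whereas the objective does not. The layers reconcile the two. We first check that their polynomials are small relative to the edge weight.

\begin{lemma}\label{lem:size}
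If $\sigma$ is admissible, then $\deg'(v)\le\tau_j$ for all $v\in V_j$, and
\[
 \sum_j\tau_j\log p_j(\one)\le W'\log K.
\]
\end{lemma}
\begin{proof}
The first claim follows from $0.45\deg'(v)\le g_v^0\le t_j$. For the second, we have $p_j(\one)\le2^{|V_j|}\kappa^{|A_{j-1}|}$. Summing a geometric series gives
\[
 \sum_j\tau_j|A_{j-1}|\le\sum_i|V_i|\sum_{j\le i}\tau_j\le6\sum_i\tau_i|V_i|\le18W'.
\]
The sum in the statement is therefore at most $W'(3\log2+18\log\kappa)=W'\log K$.
\end{proof}

If Step 1 does not already succeed, passing to the layers loses almost nothing.

\begin{lemma}[A nearly complete cover in the layers]\label{lem:layers}
Suppose $F(x^0)<(3/4+\eps)\OPT$. Then $W'\ge(1-1600\eps)\OPT$. Moreover, for some $\sigma$ tried in Step 2, the matroid $N$ has a basis $O'$ with $f'(O')\ge(1-\zeta)W'$.
\end{lemma}
\begin{proof}
Normalize $\OPT=1$, and let $O$ be an optimal basis of $M$. For $t>0$, put
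\[
 S_t=\{v\in V:g^0_v>t\},\qquad\df(t)=\rho(S_t)-|O\cap S_t|\ge0.
\]
The greedy algorithm gives $\max_{B\in\cB}g^0(B)-g^0(O)=\int_0^\infty\df(t)\,dt$. Apply Lemma~\ref{lem:identity} to $x^0$ and $O$. Since $\gap(x^0)\le\eps$,
\begin{equation}\label{eq:stageone}
 \sum_{uv\in H}w_{uv}D_{uv}+\int_0^\infty\df(t)\,dt\le2\eps.
\end{equation}

Consider the edges outside $H'$ that meet $O\cup V'$. Each has $D_{uv}\ge1/800$ by \eqref{eq:Dbounds}, so their total weight is at most $1600\eps$. This proves $W'\ge1-1600\eps$. It also gives $g^0(V')\le1.1W'+1600\eps$, because an edge outside $H'$ has at most one endpoint in $V'$. Since $t_j<\frac65g^0_v$ on $V_j$,
\[
 \sum_j\tau_j|V_j|\le\frac83(1.1W'+1600\eps)\le3W'.
\]
Thus every $\sigma>0$ is admissible.

If $\log\sigma$ is uniform on $[0,\log\frac65)$, then
\[
 \E\sum_{j\in\mathbb Z}t_j\df(t_j)=\frac1{\log(6/5)}\int_0^\infty\df(t)\,dt\le11\eps.
\]
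Choose $\sigma$ for which the sum is at most $11\eps$. Decrease it until some $t_j$ equals a coordinate of $g^0$. This changes none of the sets $S_{t_j}$ and does not increase the sum. After reindexing, the resulting shift is one of those tried in Step 2.

The set $O\cap V_j$ is disjoint from $S_{t_j}$, and $A_j\subseteq S_{t_j}$. By submodularity and the independence of $O$, the rank of $O\cap V_j$ in $N_j$ is at least
\[
 \rho\bigl((O\cap V_j)\cup S_{t_j}\bigr)-\rho(S_{t_j})\ge|O\cap V_j|-\df(t_j).
\]
Hence deleting at most $\df(t_j)$ elements from each layer makes $O\cap V'$ independent in $N$. The deletions reduce $f'$ by at most $\sum_j\tau_j\df(t_j)\le25\eps$. By \eqref{eq:Dbounds} and \eqref{eq:stageone}, the edges of $H'$ missed by $O$ weigh at most $20\eps$. Extend the remaining set to a basis $O'$ of $N$. Then $f'(O')\ge W'-45\eps\ge(1-\zeta)W'$.
\end{proof}

\subsection{The regularized distribution}
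For the rest of this section, take $\sigma$ and $O'$ from Lemma~\ref{lem:layers}, normalize $W'=1$, and let $b$ be the indicator of $O'$. Let $x$ and $\Sigma$ come from Step 2(a).

Regularization costs little. In return, either $x$ is already good or $O'$ is likely enough for the response inequality to be useful.

\begin{lemma}[A profitable direction]\label{lem:direction}
We have
\begin{equation}\label{eq:baseline}
 F'(x)\ge\frac34-\zeta-\eta\log K.
\end{equation}
If $F'(x)<3/4+2\zeta$, then $Q(b)\ge K^{-5}/6$.
\end{lemma}
\begin{proof}
Put $O_j=O'\cap V_j$ and $\cL=\sum_j\tau_j\log(1/\mu_j(O_j))\ge0$. For $T$ with law $\mu_j$, Jensen's inequality gives
\[
 \log Z_j-\frac{\E\gamma(T)}{\eta\tau_j}=\E\log\frac{a_j(T)}{\mu_j(T)}\le\log p_j(\one).
\]
Since $a_j(O_j)\ge1$, we also have $\log(1/\mu_j(O_j))\le\log Z_j-\gamma(O_j)/(\eta\tau_j)$. Combine these bounds, multiply by $\eta\tau_j$, and sum. Lemma~\ref{lem:size} yields
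\[
 \eta\cL\le\gamma^\top(x-b)+\eta\log K.
\]
The small residual lets us replace $\gamma$ by the gradient:
\[
 (\gamma-g'(x))^\top(x-b)=\sum_{uv\in H'}w_{uv}\xi_{uv}(x_u+x_v-b_u-b_v)\le2\|\xi\|\le\frac\zeta4.
\]
Now apply Lemma~\ref{lem:identity} to $x$ and $O'$ in the graph $(V',H')$. Using $f'(O')\ge1-\zeta$, we obtain
\begin{equation}\label{eq:stagetwo}
 \sum_{uv\in H'}w_{uv}D_{uv}+\eta\cL\le F'(x)-\frac34+\zeta+\eta\log K.
\end{equation}
The left side is nonnegative, which proves \eqref{eq:baseline}.

Suppose $F'(x)<3/4+2\zeta$. Since $3\zeta=3\eta/16$ and $\log K>2$, the right side of \eqref{eq:stagetwo} is at most $1.1\eta\log K$. In particular, $\cL\le1.1\log K$.

The edges missed by $O'$ weigh at most $\zeta$. By \eqref{eq:Dbounds}, those inside $O'$ weigh at most $4.4\eta\log K$. Thus the uncut edges weigh at most $5\eta\log K$. Call an edge \emph{good} if $O'$ cuts it and both endpoints are central for $x$. The cut edges that are not good weigh at most $880\eta\log K$. The good edges therefore have total weight $\omega\ge0.99$.

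The matrix $\Sigma$ is block diagonal, so we can apply Theorem~\ref{thm:response} in each layer. Since $\deg'(v)\le\tau_j$ on $V_j$,
\[
 \sum_{v\in V'}\deg'(v)\Lambda(q_v,y_v)\le2\cL\le2.2\log K.
\]
An endpoint $v$ of a good edge has $q_v\ge0.45$ and $0<y_v<q_v$. By \eqref{eq:Lambdalower}, it satisfies $\Lambda(q_v,y_v)\ge0.45\log(0.45/y_v)$. Hence
\[
 \sum_{uv\text{ good}}w_{uv}\log\frac{0.45^2}{y_uy_v}\le\frac{2.2}{0.45}\log K.
\]
The weighted arithmetic--geometric mean inequality now gives
\[
 \sum_{uv\text{ good}}w_{uv}y_uy_v\ge0.45^2\,\omega\,K^{-2.2/(0.45\omega)}\ge\frac15K^{-5}.
\]
By \eqref{eq:signs}, every cut edge contributes $w_{uv}y_uy_v\ge0$ to $Q(b)$, and every other edge contributes at least $-w_{uv}/16$. Therefore
\[
 Q(b)\ge\frac15K^{-5}-\frac5{16}K^{-9}\log K\ge\frac16K^{-5}.\qedhere
\]
\end{proof}

\subsection{The semidefinite step}
The algorithm does not know $b$, but only a box constraint remains. Write $Q(\theta)=\theta^\top P\theta$ with $P$ symmetric. The row-sum bound on $\Sigma$ gives $\sum_{u,v}|P_{uv}|\le1/4$. Step 2(b) solves
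\begin{equation}\label{eq:sdp}
 \max\Bigl\{\tfrac14\ip P\Theta:\ \Theta\succeq0,\ \Theta_{vv}=1\text{ for all }v\in V'\Bigr\}.
\end{equation}
Since $\Sigma\one=0$, the matrix $(2b-\one)(2b-\one)^\top$ has value $Q(b)$. The next lemma is the clipping argument of~\cite{CW04} with the constants we need.

\begin{lemma}\label{lem:clip}
Let $\Theta$ be feasible for \eqref{eq:sdp} with value at least $K^{-5}/7$. Let $\psi$ be a centered Gaussian vector with covariance $\Theta$. Put $\ell=\sqrt{24\log K}$, let $\bar\psi_v$ be the point of $[-\ell,\ell]$ nearest to $\psi_v$, and set $\theta=\bar\psi/(2\ell)$. Then $\E Q(\theta)\ge K^{-8}$.
\end{lemma}
\begin{proof}
The standard normal density satisfies $\varphi(\ell+s)\le e^{-\ell^2/2}\varphi(s)$ for $s\ge0$. Hence $\E(\psi_v-\bar\psi_v)^2\le e^{-\ell^2/2}=K^{-12}$. By Cauchy--Schwarz, $|\E\bar\psi_u\bar\psi_v-\Theta_{uv}|\le2K^{-6}$. As $K\ge8$,
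\[
 \E Q(\theta)\ge\frac1{\ell^2}\Bigl(\frac{K^{-5}}7-\frac{K^{-6}}8\Bigr)
 \ge\frac{K^{-5}}{192\log K}\ge K^{-8}.\qedhere
\]
\end{proof}

\begin{proof}[Completion of Theorem~\ref{thm:main}]
If $F(x^0)\ge(3/4+\eps)\OPT$, then Step 1 succeeds. Otherwise consider the shift given by Lemma~\ref{lem:layers}, with $W'=1$. We claim that one of the three points in Step 2(c) has $F'\ge3/4+2\zeta$.

If $x$ does not, Lemma~\ref{lem:direction} shows that \eqref{eq:sdp} has value at least $K^{-5}/6$. Repeating Lemma~\ref{lem:clip} gives, with high probability, a vector with $Q(\theta)\ge K^{-8}/2$. By \eqref{eq:Q} and \eqref{eq:baseline},
\[
 \max_\pm F'(x\pm\Sigma\theta)\ge\frac34+\eta\Bigl(\frac K2-\log K-\frac1{16}\Bigr)\ge\frac34+2\zeta.
\]
This proves the claim.

Section~\ref{sec:implementation} implements all steps in polynomial time, with a further loss of at most $\zeta W'$. Since $f\ge f'$ and $\zeta=2048\eps$, the output satisfies
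\[
 f(S)\ge\Bigl(\frac34+\zeta\Bigr)W'\ge\Bigl(\frac34+2048\eps\Bigr)(1-1600\eps)\OPT\ge\Bigl(\frac34+\eps\Bigr)\OPT.\qedhere
\]
\end{proof}

\section{A gap family of graphic matroids}\label{sec:gap}
We now show that the moment hierarchy does not see the improvement. Our witness is an actual distribution on subsets of $V$, whose low-degree reweightings all have feasible means.

\begin{theorem}[Sharpness through logarithmically many levels]\label{thm:gap}
Fix $\delta>0$. For every $k\ge4$, there is a graphic matroid on $n\le2^{O_\delta(k)}$ elements, and a unit-weight coverage graph consisting of disjoint four-cycles and isolated vertices, such that
\[
 \OPT\le\Bigl(\frac34+\delta\Bigr)W,\qquad U_k^\star=W.
\]
\end{theorem}

\subsection{The representing graph}
The graph $K_{2,k}$ used in~\cite{Rez26a} is a subdivision of a bundle of parallel edges. We replace the bundle by a graph of large girth, and replace the truncation by a system of binary trees.

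Let $\Delta\ge1/\delta$ be a positive multiple of four. By the theorem of Erd\H os and Sachs~\cite{ES63}, there is a $\Delta$-regular graph $\Gamma$ with girth at least $8k\Delta$ and with $h\le\Delta^{O(k\Delta)}$ vertices. It has $2m$ edges, where $m=\Delta h/4$. Subdivide every edge once. The resulting graph $\Gamma'$ has a vertex set $\Omega$ of size $h+2m$. Its edges form pairs $P_1,\ldots,P_{2m}$, one for each edge of $\Gamma$.

A \emph{connector} is a complete binary tree of depth $9k+\lceil\log_2|\Omega|\rceil$, directed away from its root. Its leaves are identified with vertices of $\Omega$, in such a way that every node at depth $9k$ has a directed path to every vertex of $\Omega$. Attach $h$ connectors with disjoint sets of nonleaf nodes, and then merge their roots into one vertex $o$.

Let $M$ be the graphic matroid of the resulting connected graph, with directions ignored. It has $2^{O_\delta(k)}$ elements. Let $L$ be the total number of nonleaf nodes in the connectors, counting the $h$ roots separately. The graph has $(h+2m)+(L-h)+1$ vertices, so
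\begin{equation}\label{eq:gaprank}
 r=2m+L.
\end{equation}

\subsection{The coverage graph and its integral optimum}
For $i=1,\ldots,m$, join both elements of $P_{2i-1}$ to both elements of $P_{2i}$. Connector edges are isolated vertices of the coverage graph. Thus $W=4m=\Delta h$. The dense graph $\Gamma$ leaves room for few complete pairs.

\begin{lemma}\label{lem:opt}
The optimum is at most $(3/4+1/\Delta)W$.
\end{lemma}
\begin{proof}
The pairs contained in an independent set correspond to a forest in $\Gamma$, so there are fewer than $h$ of them. A four-cycle in which neither pair is fully selected has at most three covered edges. Hence $\OPT\le3m+h$.
\end{proof}

\subsection{A feasible witness for the hierarchy}
Take an independent uniform sign $\chi_i$ for each four-cycle and for each of the $L$ nonleaf nodes. The sign of a four-cycle selects one of its two pairs in full. The sign of a node selects one of its two outgoing edges. Let $X(\chi)$ be the indicator of the selected set. Every coordinate has the form $(1\pm\chi_i)/2$, and the same formula defines $X(\beta)$ for a real vector $\beta$.

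The main point is that every bias of bounded Euclidean length gives a feasible marginal vector.

\begin{lemma}\label{lem:ball}
If $|\beta_i|\le1$ for all $i$ and $\sum_i\beta_i^2\le4k$, then $X(\beta)\in B(M)$.
\end{lemma}
\begin{proof}
Put $z=X(\beta)$. We construct a random spanning tree with marginals $z$.

\emph{The subdivided graph.} For an edge $e$ of $\Gamma$, write $(1+s_e)/2$ for the common value of $z$ on its pair, and put $s_e^+=\max(s_e,0)$. The two pairs of a four-cycle have opposite values of $s_e$, so $\sum_e(s_e^+)^2\le4k$. Let $A$ be a nonempty vertex set of $\Gamma$, and let $E[A]$ be the set of edges it induces. If $|A|<8k\Delta$, then $E[A]$ is a forest and $s^+(E[A])\le|A|-1$. Otherwise, Cauchy--Schwarz gives
\[
 s^+(E[A])\le\sqrt{4k\cdot\Delta|A|/2}\le|A|/2\le|A|-1.
\]
These inequalities show that $s^+$ is the marginal vector of a random forest in $\Gamma$.

Take both halves of every edge in that forest, and a uniformly random half of every other edge. This is a forest in $\Gamma'$, and its marginals $(1+s_e^+)/2$ dominate $z$. Thus $z$ satisfies the rank inequalities of $\Gamma'$. Its coordinates on $\Gamma'$ sum to $2m$, so they lie in the base polytope of the rank-$2m$ truncation. We obtain a random forest $J$ in $\Gamma'$ with marginals $z$ and exactly $2m$ edges. It has exactly $h$ components on $\Omega$. Choose representatives $v_1,\ldots,v_h$ of these components.

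\emph{Flow through a connector.} Fix a connector and $v\in\Omega$. We claim that the capacities $z$ support a unit flow from the root to $v$. Let $A$ be a set of nodes that contains the root but not $v$. If some node of $A$ has both outgoing edges leaving $A$, those two edges already have capacity one.

Otherwise $A$ contains a directed path from the root to depth $9k$. From each of the first $9k$ nodes on that path, take the other outgoing edge and continue to $v$. These $9k$ routes are edge-disjoint, and each contains an edge leaving $A$. No two of these edges share a tail, so they depend on distinct coordinates of $\beta$. Their total capacity is at least
\[
 \tfrac12\bigl(9k-\sqrt{9k\cdot4k}\bigr)=\tfrac32k\ge1.
\]
The max-flow min-cut theorem proves the claim.

\emph{Completing the tree.} Given $J$, sample a path in connector $i$ from a path decomposition of a unit flow to $v_i$. Let $\pi_e\le z_e$ be the overall probability that a connector edge $e$ lies on the sampled path. Select the path edges. At a nonleaf node off the path, with outgoing edges $e$ and $e'$, select $e$ with probability $(z_e-\pi_e)/(1-\pi_e-\pi_{e'})$, and select $e'$ otherwise. Since $z_e+z_{e'}=1$, every connector edge has marginal $z_e$.

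Together with $J$, we have selected $2m+L=r$ edges. Every nonleaf node is joined to $\Omega$ by following selected edges downward. The sampled paths join $o$ to every component of $J$. The selected graph is connected, and hence is a spanning tree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\pE$ be expectation for the random vector $X=X(\chi)$. Take $\phi$ of degree at most $k$, viewed as a multilinear polynomial in the signs. Condition~\eqref{eq:sos} is trivial when $\E\phi^2=0$, so assume $\E\phi^2=1$. Put $\beta_i=\E[\phi^2\chi_i]\in[-1,1]$.

Write $\phi=\phi_{i,0}+\chi_i\phi_{i,1}$, where neither $\phi_{i,0}$ nor $\phi_{i,1}$ depends on $\chi_i$. Then $\beta_i=2\E[\phi_{i,0}\phi_{i,1}]$ and $\E\phi_{i,0}^2\le1$. Each monomial of $\phi$ contains at most $k$ signs, so Parseval's identity gives
\[
 \sum_i\beta_i^2\le4\sum_i\E\phi_{i,1}^2\le4k.
\]
By Lemma~\ref{lem:ball}, $\E[\phi^2X]=X(\beta)\in B(M)$. This proves \eqref{eq:sos}.

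Suppose some outcome of $X$ contains a set $A$ with $|A|\le4$. Applying \eqref{eq:sos} to $\phi=\prod_{v\in A}X_v$ gives a point of $B(M)$ equal to one on $A$. Hence $A$ is independent. It follows that no outcome contains two pairs with dependent union, so every pair-exclusion inequality holds in every outcome.

Every outcome also covers all the edges of the coverage graph. Thus $U_k^\star\ge W$. Conversely, the constraints of $\cR(M)$ give $x_u+x_v-Y_{uv}\le1$, so $U_k^\star=W$. Lemma~\ref{lem:opt} completes the proof.
\end{proof}

Letting $\delta$ tend to zero determines the worst-case ratio at each level.

\begin{corollary}[Exact gap on graphic matroids]
For every fixed $k\ge1$, the infimum of $\OPT/U_k^\star$ over graphic instances with $\OPT>0$ is $3/4$. The same holds for $\cR(M)$, with or without the pair-exclusion inequalities.
\end{corollary}
\begin{proof}
The lower bound holds at every point of $\cR(M)$. For the upper bound, apply Theorem~\ref{thm:gap} at level $\max(k,4)$.
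\end{proof}

\section{An inequality that the lift misses}\label{sec:cuts}
Pair exclusion uses only small circuits, which is why large girth defeats it. The response inequality gives a constraint on pair moments of a different kind: it comes from counting bases.

\begin{proposition}[A convex constraint on true moments]\label{prop:cut}
Let $\mu$ be a stable distribution with support $\cB$, mean $\bar x$, and off-diagonal covariances $-c_{uv}$. The first and second moments $(x,Y)$ of every distribution on $\cB$ satisfy
\begin{equation}\label{eq:cut}
 \sum_{v\in V}\Lambda\Bigl(x_v+\bar x_v-2x_v\bar x_v,\ \sum_{u\ne v}c_{uv}(x_u+x_v-2Y_{uv})\Bigr)\le2\max_{B\in\cB}\log\frac1{\mu(B)}.
\end{equation}
The left side is convex in $(x,Y)$.
\end{proposition}
\begin{proof}
The two arguments of $\Lambda$ are affine in $(x,Y)$. At the moments of a single basis they equal $q_v$ and $y_v$, so \eqref{eq:cut} holds there by Theorem~\ref{thm:response}. The integrand in \eqref{eq:Lambda} is a square divided by a linear function. It is therefore convex, and so is $\Lambda$. Apply Jensen's inequality.
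\end{proof}

\begin{remark}[The original witness]
The matroid of~\cite{Rez26a} is the rank-$k$ truncation of the graphic matroid of $K_{2,k}$. Its witness has $x_v=1/2$, and $Y_{uv}=1/2$ when $u$ and $v$ form a pair. Obtain $\mu$ by deleting a uniformly random edge from a uniform spanning tree. This is the stable distribution in Proposition~\ref{prop:examples}(ii). There are $k2^{k-1}$ spanning trees, so the right side of \eqref{eq:cut} is $O(k)$.

Under $\mu$, every marginal is $1/2$, and a given pair is fully selected with probability less than $1/k$. By \eqref{eq:laplacian}, the coefficients $c_{uv}$ leading out of the pair of $v$ sum to less than $1/k$. The coefficient within the pair is multiplied by zero in \eqref{eq:cut}. The left side is therefore at least $2k\Lambda(1/2,1/k)\ge k\log(k/2)$. Thus \eqref{eq:cut} excludes the witness for all large $k$.
\end{remark}

We do not claim that \eqref{eq:cut} alone improves the worst-case ratio of the lift. The proof of Theorem~\ref{thm:main} uses the response inequality layer by layer, for distributions chosen from the objective.

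\section{Running time, sampling, and numerical error}\label{sec:implementation}
It remains to implement Algorithm 1. Step 1 uses exact rational arithmetic. The later steps need the moments of \eqref{eq:gibbs} only to inverse-polynomial accuracy.

\subsection{The starting point}
We use the Frank--Wolfe iteration. Begin at any basis. At a point $x$, find by the greedy algorithm a basis indicator $b$ attaining $\gap(x)$, and move to $x+\frac\eps4(b-x)$.

For $s,s'\in[0,2]$, we have $(s-s')^2\le s^2+s'^2$ and $s^2/4\le s-s^2/4$. Also $0\le\Phi\le F\le\OPT$ on $B(M)$. The increase in $\Phi$ is therefore at least
\[
 \frac\eps4\gap(x)-\frac{\eps^2}{16}\bigl(\Phi(x)+\Phi(b)\bigr)\ge\frac\eps4\gap(x)-\frac{\eps^2}8\OPT.
\]
This exceeds $\eps^2\OPT/8$ whenever $\gap(x)>\eps\OPT$. Among the first $8/\eps^2$ iterates, the one with the smallest gap can thus serve as $x^0$. The iterates, and the thresholds of the nonempty layers, have polynomial encoding length.

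\subsection{Estimating moments and reducing the residual}
Normalize $W'=1$ and put $\nu=\zeta/100$. We use a theorem of Anari, Oveis Gharan, and Rezaei~\cite[Theorem 1.1]{AOR16}. For a stable distribution $\mu$ on sets of a fixed size, the lazy Metropolis exchange chain started at $B$ comes within total variation distance $\alpha$ of $\mu$ in $O(n^2\log(1/(\alpha\mu(B))))$ steps.

On layer $j$ we have $0\le\gamma_v\le\tau_j$. Every basis of $N_j$ consequently satisfies
\[
 \log(1/\mu_j(B))\le n\log(2\kappa)+n/\eta.
\]
Transition probabilities can be evaluated to exponentially small error in polynomial time. Sampling therefore estimates every entry of $x$ and $\Sigma$ within $\nu/n$, in polynomial time and with exponentially small failure probability. We keep the estimated marginals in $[0,1]$. Assume from now on that all estimates are accurate; a run that exceeds its time bound is abandoned.

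For Step 2(a), consider the potential
\[
 \Psi(\lambda)=\sum_{uv\in H'}w_{uv}(1-\lambda_{uv})^2+\eta\sum_j\tau_j\log Z_j.
\]
It is nonnegative on $[0,1]^{H'}$, and $\Psi(0)\le1+\eta\log K\le2$. In the inner product weighted by $w$, its gradient is $2\xi$.

To bound its second derivative in a direction $a$, put $\gamma_v(a)=\sum_uw_{uv}a_{uv}$. On $V_j$, Cauchy--Schwarz gives $\gamma_v(a)^2\le\tau_j\sum_uw_{uv}a_{uv}^2$. The operator norm of $\Sigma$ is at most $1/2$. Hence the second derivative is at most
\[
 2\|a\|^2+\sum_j\frac1{2\eta\tau_j}\sum_{v\in V_j}\gamma_v(a)^2\le\Bigl(2+\frac1\eta\Bigr)\|a\|^2\le\frac2\eta\|a\|^2.
\]
Taylor's theorem then yields
\begin{equation}\label{eq:descent}
 \Psi(\lambda-\eta a)\le\Psi(\lambda)-\eta\|\xi\|^2+\eta\|a-\xi\|^2.
\end{equation}

Start at $\lambda=0$. Compute a residual $\widehat\xi$ from the estimated marginals, so that $\|\widehat\xi-\xi\|\le\nu$. If $\|\widehat\xi\|\le3\nu$, stop; then $\|\xi\|\le4\nu\le\zeta/8$. Otherwise replace $\lambda$ by $\lambda-\eta\widehat\xi$. The new vector is a convex combination of $\lambda$ and a point of the unit cube. By \eqref{eq:descent}, the potential falls by at least $3\eta\nu^2$. The process therefore stops within $K^{O(1)}$ iterations.

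\subsection{The final candidates}
Form the matrix $P$ from the estimated covariance. Its entries have total absolute error at most $2\nu$. Both the objective of \eqref{eq:sdp} and the values of $Q$ on the box are then known within $\nu/2$. Solve the estimated program to additive accuracy $\nu$~\cite{GLS93}. If the true optimum is at least $K^{-5}/6$, the feasible matrix obtained has true value at least $K^{-5}/6-2\nu\ge K^{-5}/7$.

Since $Q\le1/16$ on the box, one trial of Lemma~\ref{lem:clip} gives $Q(\theta)\ge\frac34K^{-8}$ with probability at least $4K^{-8}$. Perform $O(K^8)$ trials, computing each vector in the box to accuracy $\nu$, and keep the best estimated value. With probability at least $0.9$, the chosen vector has $Q(\theta)\ge K^{-8}/2$.

Each of the three points in Step 2(c) lies in $B(N)$ and is known within $2\nu$ in every coordinate. Linear programming over $B(N)$ finds a rational feasible point within $2\nu$ of each estimate~\cite{GLS93}. This point is within $4\nu$ of the true candidate, so $F'$ falls by at most $8\nu<\zeta$. Lemma~\ref{lem:round} loses nothing further. This is the loss allowed in the proof of Theorem~\ref{thm:main}.

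\section{Conclusion}
On graphic matroids, $3/4$ is the exact ratio of the moment lift, of its pair-exclusion strengthening, and of every fixed level of the Lasserre hierarchy. It is not the best polynomial-time ratio. One move along the covariance of a regularized distribution on bases gains an absolute constant, and the same argument applies to every class of bounded height.

The gain we prove is very small, and we do not determine the optimal ratio for graphic matroids. The theorem gives no constant improvement for classes without a bound on the height. We also do not know whether $O(\log n)$ levels of the hierarchy beat $3/4$ on every graphic matroid.

\end{document}
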